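# Four Binary Questions per Multiple-Choice Question Suffice for Long Adaptive Questionnaires under the Luce Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which question format to use for estimating aggregate preferences over $n$ alternatives when only a few answer options can be offered. We assume the Luce model and consider all questions that ask for one of several disjoint groups of alternatives. A question with two groups is called binary. First, we show that, for every preference vector, the Fisher information matrix of any question is at most four times that of a suitably randomized binary question. Second, we construct a converter that reproduces any adaptive questionnaire of $T$ questions within total variation distance $\delta$ from at most $4T$ binary questions, provided that $T$ exceeds a fixed polynomial in $n/\delta$. The converter needs no knowledge of the preferences. The constant 4 is the best one valid for all $n$, even if any fixed number of groups is allowed. In contrast, presenting $b$ single alternatives, or partitioning all alternatives into $b$ groups, costs a worst-case factor of at least $(n-1)/(b-1)$. Finally, for fixed $\delta\in(0,1/4]$ and all $n$ and $T$, the optimal number of binary questions is of order $T+\min\{T,n\}\log n$, whereas $\delta=0$ requires at least $T\log_2 n$.

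## 1. Introduction

Companies and public agencies use questionnaires to learn how demand is divided among many alternatives. The most direct question lists all $n$ alternatives and asks for one. When $n$ is large, this question is burdensome and often goes unanswered. A question with few options is easier to answer, but it seems to reveal much less.

Fukuda and Inoue [1] handle this trade-off by presenting a subset of the alternatives, selected by expected information gain weighted by the response probability. They mention other formats, such as partitioning the alternatives into groups, and leave open which format is the most efficient.

A simple example shows the difficulty. Suppose that one product holds half of a market and many small products share the rest equally. A small subset says little about the leader's share, because the leader wins almost whenever it appears. A partition into a few groups measures that share well, but says little about each small product. One can also combine the two operations: select some alternatives, divide them into two groups, and ask which group contains the preferred one. We call this a *binary question*.

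In this paper, we compare formats by the number of questions that one format needs to reproduce the data of an arbitrary adaptive questionnaire. This comparison does not depend on a prior or an estimator. Under the Luce model [2], we obtain the following results.

- Four randomized binary questions, designed for the preference vector, carry at least the Fisher information of any question (Theorem 1).
- If $T$ exceeds a fixed polynomial in $n/\delta$, then $4T$ binary questions reproduce any $T$ adaptive questions within distance $\delta$, uniformly over the unknown preferences (Theorem 2).
- With a bounded number of options, no constant below 4 works for all $n$. The subset format and the partition format each lose a factor at least linear in $n$ in the worst case (Theorem 3).
- For fixed $\delta\in(0,1/4]$, the overhead is bounded by a constant as soon as $T$ is of order $n\log n$, and this order is necessary (Theorem 4).

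Thus, when burden is measured by the number of options, the binary format is within a factor of four of every single-choice format for long questionnaires.

Comparisons of two groups appear in generalized Bradley–Terry models [3], and subset questions are known as conditional samples [4]. Chierichetti et al. [5] learn the choice probabilities on all subsets within $\varepsilon$ from $O(n\log n/\varepsilon^2)$ pairwise questions. Kleinberg et al. [6] study learning from restricted families of subsets. Such guarantees do not give a constant overhead, since sampling $T$ answers from a fitted model requires $\varepsilon$ of order at most $T^{-1/2}$. The closest work concerns the simulation of samples. Fotakis et al. [7] generate exact samples from pairwise comparisons. Acharya et al. [8] generate a sample from $O(n/b)$ messages with $b$ possible values, and Barnes et al. [9] bound the Fisher information of such messages. Our bound for partitions is an instance of theirs. For binary questions, repeated bisection gives an overhead of $\lceil\log_2 n\rceil$, and we know of no earlier bound independent of $n$. Optimal designs within the subset format are studied in [10, 11], and the information rates of selection and ranking queries in [12].

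The problem also belongs to the comparison of experiments [13, 14]. For finitely many parameter values, Li and Liu [15] express sequential conversion rates through Kullback–Leibler divergences. In least costly identification [16], the experiment is chosen subject to an inequality on the information matrix. Our converter turns such an inequality into actual answers by means of an integrator in a feedback loop. Its analysis uses Le Cam's Gaussian approximation and Lindeberg's moment-matching argument, and the reusable state of the integrator resembles a catalyst in quantum information theory [17]. We also use the Bernoulli factories of [18, 19] and, for Theorem 4, the learning algorithm of [5].

## 2. System Overview

The system of [1] has respondents $\mathsf H$, an estimator $\mathsf E$, and a question designer $\mathsf K$. We insert a fourth block, the converter $\mathsf C$, between $\mathsf K$ and $\mathsf H$.

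### 2.1 Respondents $\mathsf H$

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. The preference vector is $\theta\in(0,\infty)^n$, and its scale is irrelevant. We write $\theta(A)=\sum_{i\in A}\theta_i$. A *question* $q=(G_1,\dots,G_b)$ consists of $b\ge 2$ disjoint nonempty subsets of $[n]$, which are its *options*. Their union is denoted by $S(q)$.

**Assumption 1.** Each question is answered by a new respondent. Conditionally on the past, option $a$ is selected with probability

$$p_q(a\mid\theta)=\frac{\theta(G_a)}{\theta(S(q))}.\tag{1}$$

That is, the respondent makes a Luce choice from $S(q)$ and reports its group. Assumption 1 is in force throughout. We place no bound on the ratios $\theta_i/\theta_j$. Non-response is treated in Corollary 1.

Let $\mathcal Q_b$ be the family of questions with at most $b$ options, so that $\mathcal Q_2$ consists of the binary questions. The family $\mathcal S_b\subseteq\mathcal Q_b$ consists of the *subset questions*, whose options are singletons. We identify a subset question with the set $S(q)$. The family $\mathcal P_b\subseteq\mathcal Q_b$ consists of the *partition questions*, for which $S(q)=[n]$.

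### 2.2 Question Conversion Problem

At time $t=1,\dots,T$, the designer selects a question $q_t$ by any randomized rule based on the past. The converter receives $q_t$, asks the respondents some questions from a family $\mathcal F$, and returns an answer $a_t$ before it sees $q_{t+1}$. It knows neither $\theta$ nor the designer's rule.

The converter is *$\delta$-accurate* if, for every $\theta$ and every designer, the law of $y_{1:T}=(q_t,a_t)_{t\le T}$ is within total variation distance $\delta$ of its law when the respondents answer each $q_t$ directly. In that case, for every estimator, the probability of any event concerning the estimation error changes by at most $\delta$.

**Problem 1 (Question Conversion Problem).** Find the least number $N_{\mathcal F}(n,T,\delta)$ such that some $\delta$-accurate converter never asks more than this number of questions. The value is $\infty$ if no such converter exists.

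We abbreviate $N_{\mathcal Q_2}$ to $N$. To answer $q_t$, it suffices to generate a choice from $S(q_t)$ and report its group. This can be done exactly by *bisection*: split the set into halves, ask the corresponding binary question, and continue with the selected half. The probabilities (1) telescope, and at most $\lceil\log_2n\rceil$ questions are used.

The letters $c$ and $C$, and the constants in $O(\cdot)$, denote positive absolute constants that may change between occurrences. Vector norms are Euclidean, and $e_i$ is the $i$th unit vector.

## 3. Binary Question Design

In this section, we fix $\theta$ and design binary questions that carry the information of a given question.

### 3.1 Information in a Question

Let $\theta^A\in\mathbb R^n$ be the probability vector proportional to $\theta$ on $A$ and zero elsewhere. With respect to $\log\theta$, the score of answer $a$ and the Fisher information matrix of $q$ are

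$$s_{q,a}=\theta^{G_a}-\theta^{S(q)},\qquad J_q=\sum_a p_q(a\mid\theta)\,s_{q,a}s_{q,a}^{\top}.\tag{2}$$

The score has mean zero and norm at most $\sqrt2$. Moreover, $J_q\preceq J_{S(q)}$ by the law of total variance, and $\operatorname{tr}J_{S(q)}\le1$.

Given Euclidean vectors $x_1,\dots,x_n$ with Gram matrix $\Sigma$, let $x_A=\sum_i\theta^A_ix_i$, and define

$$V(q)=\operatorname{tr}(\Sigma J_q)=\sum_a p_q(a\mid\theta)\,\|x_{G_a}-x_{S(q)}\|^2.\tag{3}$$

For a subset $S$, the value $V(S)$ is the variance of $x_i$ under $\theta^S$, and we set $V(\{i\})=0$. For a binary question,

$$V(A,B)=\frac{\theta(A)\theta(B)}{(\theta(A)+\theta(B))^2}\,\|x_A-x_B\|^2.\tag{4}$$

### 3.2 One Alternative against a Group

**Theorem 1.** For every $\theta$ and every $S\subseteq[n]$ with $|S|=k\ge2$, there is a probability distribution $\xi$ on the questions $(\{i\},B)$ with $i\in S$ and $B\subseteq S\setminus\{i\}$ such that

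$$J_S\preceq\frac{4k}{k+1}\sum_q\xi(q)J_q.\tag{5}$$

The proof rests on the following geometric lemma, which is proved in Appendix A.

**Lemma 1.** For all vectors $x_1,\dots,x_n$, some question $q$ of the form in Theorem 1 satisfies $V(q)\ge\frac{k+1}{4k}V(S)$.

#### Proof of Theorem 1

As $\xi$ varies, the matrices $\frac{4k}{k+1}\sum_q\xi(q)J_q-J_S$ form a compact convex set. Suppose that this set misses the positive semidefinite cone. By strict separation, there is $\Sigma\succeq0$ whose trace inner product with every member of the set is negative. Writing $\Sigma$ as a Gram matrix gives $\frac{4k}{k+1}V(q)<V(S)$ for every admissible $q$. This contradicts Lemma 1. $\square$

## 4. Question Converter $\mathsf C$

Theorem 1 concerns information at a known $\theta$. A converter must produce individual answers for an unknown $\theta$, whose components may have very different magnitudes. We construct it in three steps. For a sufficiently small absolute constant $\kappa>0$, set

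$$\gamma=\frac{\kappa\delta}{n^3},\qquad \lambda=\frac{n^4}{\kappa\gamma}\Big(\frac T\delta\Big)^{2/3},\qquad \eta=\frac{\kappa\delta}{\sqrt\lambda},\qquad \alpha=\frac{\gamma\eta}{4n^2}.\tag{6}$$

### 4.1 Pilot Stage

The converter asks each pair of alternatives $\lceil2\alpha^{-2}\log(n/\delta)\rceil$ times. It joins two alternatives by an edge if their empirical choice frequencies lie in $[\gamma,1-\gamma]$. The connected components are called *tiers*. They are ordered by the majority answers between them.

The converter fixes a rooted spanning tree in each tier, and we call the union of these trees $F$. It sets $\hat\theta_i=1$ at each root. It defines the other $\hat\theta_i$ so that $\hat\theta$ reproduces the empirical frequencies on the edges of $F$.

### 4.2 Tier Test

Let $S=S(q_t)$. Let $R$ be the part of $S$ in the highest tier that meets $S$, and put $D=S\setminus R$ and $k=|R|$. The tier test decides whether the answer lies in $R$ or in $D$. It uses the following result, in which a *$p$-coin* shows heads with probability $p$.

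**Fact 1** (Huber [18, Theorem 1]). Let $L>1$ and $\varepsilon>0$ be known. If $Lp\le1-\varepsilon$, an exact $Lp$-coin can be generated from independent $p$-coins without knowledge of $p$, using at most $9.5L/\varepsilon$ tosses in expectation.

If $D=\emptyset$, the test selects $R$. If $k=1$, it asks $(R,D)$ and follows the answer. Otherwise, let $j$ minimize $\hat\theta_j$ over $R$, and put $A=D\cup\{j\}$. With probability $3/(2k)$, the test asks $(\{j\},D)$. If $D$ wins, the test applies Fact 1, with $\varepsilon=1/4$, to the question $(A,R\setminus\{j\})$ and generates a coin with probability

$$\frac{2k}{3}\cdot\frac{\theta(A)}{\theta(S)}.\tag{7}$$

It selects $D$ if this coin shows heads, and it selects $R$ in all other cases.

### 4.3 Answer Generation by Feedback

Suppose that $R$ is selected and $k\ge2$. In this subsection, all scores and information matrices are evaluated at $\hat\theta$. Put $J=J_R$ and $s_i=e_i-\hat\theta^R$ for $i\in R$.

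Let $\xi$ be given by Theorem 1 for $\hat\theta$ and $R$. Let $\xi_F$ be the uniform distribution on the pairwise questions given by the edges of $F$. Define

$$\mu=\frac{4k}{k+1}\,\xi+\frac1{k+1}\,\xi_F,\qquad M=\sum_q\mu(q)J_q\succeq J.\tag{8}$$

The total mass of $\mu$ is $4-3/(k+1)$.

The converter makes four independent trials. In each trial, it asks question $q$ with probability $\mu(q)/4$, and asks nothing with the remaining probability. Let $X$ be the sum of the scores of the answers obtained. With $M^+$ denoting the pseudoinverse, set

$$W=JM^+X+\zeta,\qquad \zeta\sim\mathcal N(0,\;J-JM^+J),\tag{9}$$

where $\zeta$ is drawn independently. Its covariance is positive semidefinite because $0\preceq J\preceq M$.

The converter keeps a state $U\in\mathbb R^n$. It draws the answer $i\in R$ and updates the state by

$$\Pr(i)\propto\hat\theta_i\exp\Big(-\frac{\|U+W-s_i\|^2}{2\lambda}\Big),\qquad U\leftarrow U+W-s_i.\tag{10}$$

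Thus, $U$ integrates the difference between the transformed scores of real answers and the scores of generated answers. Information that is not used for the current answer remains available for later ones.

**Algorithm 1** (Question conversion).

1. Run the pilot stage and draw $U\sim\mathcal N(0,\lambda I)$.
2. For $t=1,\dots,T$, receive $q_t$ and run the tier test.
   - If it selects $D$, obtain an alternative by bisection of $D$.
   - If it selects $R$ and $k=1$, take the only element of $R$.
   - If it selects $R$ and $k\ge2$, obtain an alternative by (9) and (10).

   Return the option of $q_t$ that contains this alternative.
3. If the pilot data do not order the tiers, or once $4T$ questions have been asked, stop asking and return arbitrary answers.

## 5. Theoretical Analysis

We first analyze Algorithm 1. We then derive lower bounds for each format, and finally treat short questionnaires and exact conversion.

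### 5.1 Accuracy and Cost of the Converter

**Theorem 2.** There is an absolute constant $C_0$ such that, for all $n\ge2$, $0<\delta\le1/4$ and $T\ge(n/\delta)^{C_0}$, Algorithm 1 is $\delta$-accurate. In particular,

$$N(n,T,\delta)\le4T.$$

We use two lemmas, which are proved in Appendices B and C.

**Lemma 2.** With probability at least $1-\delta/5$, the pilot stage has the following properties.

(i) It orders the tiers, and $\theta_l\le2\gamma\theta_j$ whenever $l$ lies in a lower tier than $j$.

(ii) There is $f\in\mathbb R^n$ with $\|f\|\le\eta$ such that, on each tier, $\theta_i$ is proportional to $\hat\theta_ie^{f_i}$.

**Lemma 3.** Let $U$ be Gaussian with covariance $\lambda I$ and independent of the random vectors $W$ and $W'$. The total variation distance between the laws of $U+W$ and $U+W'$ is at most

$$\frac{\|\mathbb EW-\mathbb EW'\|}{\lambda^{1/2}}+\frac{\|\mathbb EWW^\top-\mathbb EW'W'^\top\|_{\mathrm F}}{\lambda}+\frac{\mathbb E\|W\|^3+\mathbb E\|W'\|^3}{\lambda^{3/2}},$$

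where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

#### Proof of Theorem 2

We condition on a pilot outcome satisfying Lemma 2. Until the last step, we ignore the limit of $4T$ questions.

*(1) The tier test is exact.* Only the case $D\neq\emptyset$, $k\ge2$ needs an argument. For small $\kappa$, Lemma 2 gives

$$\frac{\theta(A)}{\theta(S)}\le(1+2n\gamma)\frac{\theta_j}{\theta(R)}\le\frac{(1+2n\gamma)e^{2\eta}}{k}\le\frac9{8k}.$$

Hence (7) is at most $3/4$, and Fact 1 applies with expected cost at most $26n$. The test selects $D$ with probability

$$\frac3{2k}\cdot\frac{\theta(D)}{\theta(A)}\cdot\frac{2k}3\cdot\frac{\theta(A)}{\theta(S)}=\frac{\theta(D)}{\theta(S)}.$$

*(2) The moments of $W$ match those of a true score.* Let $\hat{\mathbb E}$ denote expectation when the answers follow $\hat\theta$. We have $\hat{\mathbb E}X=0$ and $\hat{\mathbb E}XX^\top=M$. Since $J\preceq M$ implies $JM^+M=J$, we obtain

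$$\hat{\mathbb E}W=0,\qquad \hat{\mathbb E}WW^\top=J,\qquad \hat{\mathbb E}WX^\top=J.\tag{11}$$

Every question in the support of $\mu$ lies within one tier. For any question within one tier,

$$\frac{p_q(a\mid\theta)}{p_q(a\mid\hat\theta)}=\frac{\sum_i\hat\theta_i^{G_a}e^{f_i}}{\sum_i\hat\theta_i^{S(q)}e^{f_i}}=1+\langle s_{q,a},f\rangle+O(\eta^2).$$

The likelihood ratio of the four trials is therefore $1+\langle X,f\rangle+O(\eta^2)$, uniformly over their outcomes. Using (11), $\|X\|\le4\sqrt2$ and $\hat{\mathbb E}\|W\|^2=\operatorname{tr}J\le1$, we find that, under the true $\theta$,

$$\|\mathbb EW-Jf\|\le C\eta^2,\qquad\|\mathbb EWW^\top-J\|_{\mathrm F}\le C\eta.\tag{12}$$

Let $Y\sim\theta^R$ be a true answer to $R$. The same calculation shows that $s_Y$ also satisfies (12).

We next bound the third moment. Let $\mathcal L$ be the space of vectors that sum to zero on each tier. It contains the range of $M$. For $z\in\mathcal L$, each $|z_i|$ is at most the sum of $|z_j-z_l|$ over the tree edges $\{j,l\}$ of its tier. By the Cauchy–Schwarz inequality,

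$$\|z\|^2\le n^2\sum_{\{j,l\}\in F}(z_j-z_l)^2.$$

Each edge of $F$ has $\mu$-mass at least $n^{-2}$ and information matrix at least $\frac\gamma2(e_j-e_l)(e_j-e_l)^\top$. Hence $z^\top Mz\ge\gamma\|z\|^2/(2n^4)$ on $\mathcal L$. Since $J^2\preceq J\preceq M$,

$$\|JM^+X\|^2\le X^\top M^+X\le64n^4/\gamma.$$

The covariance of $\zeta$ has trace at most 1, so $\mathbb E\|W\|^3\le C(n^4/\gamma)^{3/2}$.

Now let $U$ be an independent Gaussian vector with covariance $\lambda I$. Lemma 3, (12) and $\eta\le\lambda^{-1/2}$ give

$$d_{\mathrm{TV}}(U+W,\;U+s_Y)\le C\Big(\frac{n^4}{\gamma\lambda}\Big)^{3/2}=\frac{C\kappa^{3/2}\delta}{T}\le\frac{\delta}{10T}.\tag{13}$$

*(3) The feedback restores the state.* Let $U\sim\mathcal N(\lambda f,\lambda I)$ and $Y\sim\theta^R$ be independent. The joint density of $(Y,U+s_Y)$ at $(i,z)$ is proportional to

$$\hat\theta_ie^{f_i}e^{-\|z-s_i-\lambda f\|^2/(2\lambda)}=\hat\theta_ie^{-\|z-s_i\|^2/(2\lambda)}\cdot e^{\langle z+\hat\theta^R,f\rangle-\lambda\|f\|^2/2}.$$

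The last factor does not depend on $i$. Therefore, (10) samples from the conditional law of $Y$ given $U+s_Y$, although the converter does not know $f$. If its input $U+W$ were replaced by $U+s_Y$, the answer and the new state would have exactly the law of the independent pair $(Y,U)$.

Call the joint law of the designer's history and the state *ideal* if the history has its true law and the state is an independent $\mathcal N(\lambda f,\lambda I)$ vector. The history includes the designer's own randomness. The tier test, bisection and the generation of $W$ do not use $U$. Hence, by Step (1) and (13), one round maps the ideal law at time $t-1$ to within $\delta/(10T)$ of the ideal law at time $t$.

The initial state is within $\sqrt\lambda\|f\|/2\le\delta/10$ of the ideal one. Each round is a Markov kernel and so does not increase total variation distance. By the triangle inequality, the law of $y_{1:T}$ is within $\delta/5$ of its true law.

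*(4) The budget is rarely exceeded.* By (6), the pilot stage uses at most $(n/\delta)^CT^{2/3}$ questions. This is at most $T/(10n)$ when $C_0$ is large.

The first question of the tier test and the four trials cost at most 5 per round. Conditionally on the past, their expected cost is at most 1 if $k=1$. If $k\ge2$, it is at most

$$\frac3{2k}+4-\frac3{k+1}\le4-\frac3{4(k+1)}\le4-\frac1{2n}.$$

By the Azuma–Hoeffding inequality, their total exceeds $4T-T/(2n)+T/(10n)$ with probability at most $e^{-cT/n^2}\le\delta/5$.

Fact 1 and bisection are used only if $D$ wins the first question of the test. This has probability at most $2n\gamma$, so their expected total cost is at most $T\cdot2n\gamma\cdot27n=54\kappa\delta T/n$. By Markov's inequality, this cost exceeds $T/(10n)$ with probability at most $\delta/5$.

Outside these two events, fewer than $4T$ questions are asked. Adding the errors from the pilot stage, Step (3) and Step (4) gives at most $4\delta/5$. $\square$

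We now include non-response as modeled in [1].

**Corollary 1.** Suppose that a question with $b$ options is answered with a known probability $r(b)>0$, independently of everything else, and that $r$ is nonincreasing. Fix $n$, $b\ge2$ and $\delta,\varepsilon>0$. For all sufficiently large $T$, any adaptive questionnaire that sends $T$ questions, each with at least $b$ options, can be reproduced within distance $\delta$ by sending at most $(4+\varepsilon)T\,r(b)/r(2)$ binary questions.

*Proof.* The converter generates the non-responses with its own coins. With probability $1-o(1)$, at most $T'=\lceil(1+\varepsilon/16)r(b)T\rceil$ questions remain to be answered. By Theorem 2, $4T'$ binary answers reproduce them within $\delta/2$. The converter resends each binary question until it is answered. By the law of large numbers, the stated budget suffices with probability $1-o(1)$. $\square$

Taking $b=2$ shows that the binary format asymptotically loses at most a factor of 4 for any such response curve. It needs fewer invitations than questions with $b$ or more options whenever $r(b)<r(2)/4$.

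**Remark 1.** Another format mentioned in [1] asks for $m$ alternatives from a list. Under the Plackett–Luce model, this is equivalent to $m$ successive subset questions, each omitting the earlier answers. For long questionnaires, Theorem 2 replaces it by $4m$ binary questions.

### 5.2 Lower Bounds for Each Format

Define the conversion rate of a family $\mathcal F$ by

$$\rho(\mathcal F,n)=\sup_{\delta>0}\,\limsup_{T\to\infty}\frac{N_{\mathcal F}(n,T,\delta)}T.$$

**Theorem 3.**

(i) For every fixed $b\ge2$, we have $\sup_n\rho(\mathcal Q_b,n)=4$.

(ii) For $2\le b\le n$, both $\rho(\mathcal S_b,n)$ and $\rho(\mathcal P_b,n)$ are at least $(n-1)/(b-1)$.

The lower bounds hold even if the designer always asks the full question $[n]$.

We use a standard inequality. Fix a converter and a designer. Let $P_\theta$ be the law of the converted data, and let $N_q$ count the uses of question $q$. The chain rule and the data processing inequality give

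$$\mathrm{KL}(P_\theta\|P_{\theta'})\le\sum_q\mathbb E_\theta[N_q]\;\mathrm{KL}\big(p_q(\cdot\mid\theta)\,\|\,p_q(\cdot\mid\theta')\big).\tag{14}$$

The following consequence is proved in Appendix D.

**Lemma 4.** If $\rho(\mathcal F,n)<\rho_0<\infty$, then $V([n])\le\rho_0\max_{q\in\mathcal F}V(q)$ for every $\theta$ and all vectors $x_1,\dots,x_n$.

#### Proof of Theorem 3

*(1) Questions with at most $b$ groups.* Theorem 2 gives $\rho(\mathcal Q_b,n)\le4$. For the lower bound, fix $\varepsilon\in(0,1)$ and let $d=\lceil\varepsilon^{-2}\rceil$.

We build a finite tree of depth $d$ in depth-first order, starting from a root of mass 1. When a node of depth less than $d$ is first visited, we divide its mass equally among its children. We take so many children that the mass of each is at most $\varepsilon$ times the mass of every node visited so far. The leaves are the alternatives, and their masses form $\theta$. We identify each node with the set of leaves below it.

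Let $x_i$ have one coordinate for each non-root node $u$, equal to 1 if $i\in u$ and 0 otherwise. Then $V(q)=\sum_uv_u$, where $v_u$ is the variance of $\theta(G_a\cap u)/\theta(G_a)$ under $a\sim p_q$. For the full question,

$$V([n])=\sum_u\theta(u)(1-\theta(u))\ge d(1-\varepsilon).$$

Now let $q\in\mathcal Q_b$ and $S=S(q)$. Call a non-root node $u$ *large* if $\theta(u\cap S)>\varepsilon\theta(S)$. If $u$ is not large, then

$$v_u\le\sum_a\frac{\theta(G_a\cap u)^2}{\theta(S)\theta(G_a)}\le\varepsilon\sum_a\frac{\theta(G_a\cap u)}{\theta(G_a)}.$$

Such nodes therefore contribute at most $\varepsilon b$ at each depth. Each large node contributes at most $1/4$, since $v_u$ is the variance of a variable with values in $[0,1]$.

It remains to count the large nodes. Let $i_0$ be the first visited leaf of $S$. The parent of a large node $u$ is visited before $i_0$, since otherwise $\theta(u)\le\varepsilon\theta_{i_0}\le\varepsilon\theta(S)$. The parent also contains a leaf of $S$. Since its subtree is visited consecutively, it contains $i_0$.

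Thus, a large node is either one of the $d$ non-root nodes on the path to $i_0$, or a child of a path node that lies off the path. The nodes of the second kind are pairwise disjoint, so at most $1/\varepsilon\le\varepsilon d$ of them are large. Hence

$$V(q)\le d\Big(\frac{1+\varepsilon}4+\varepsilon b\Big).$$

Applying Lemma 4 and letting $\varepsilon\to0$ proves (i).

*(2) Subset questions.* Take $\theta=(1,h,\dots,h)$, $x_1=1$, and $x_i=0$ for $i\ge2$. Then $V([n])=(n-1)h/(1+(n-1)h)^2$, while $V(q)\le(b-1)h$ on $\mathcal S_b$. Apply Lemma 4 and let $h\to0$.

*(3) Partition questions.* Take any $\theta$ with $\theta([n])=1$, and let $x_i=e_i/\sqrt{\theta_i}$. Then $\|x_A\|^2=1/\theta(A)$, so a partition into $m$ groups has $V(q)=m-1$. In particular, $V([n])=n-1$, and Lemma 4 gives the claim. $\square$

### 5.3 Short Questionnaires and Exact Conversion

The exponent $C_0$ in Theorem 2 is large, and we have not optimized it. If the constant 4 is relaxed, the cost can be determined at every horizon.

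**Theorem 4.** For all $n\ge2$, $T\ge1$ and $0<\delta\le1/4$,

$$c\big(T+\min\{T,n\}\log n\big)\le N(n,T,\delta)\le C\Big(T+\min\{T,n\}\log n\,\log\frac1\delta\Big).\tag{15}$$

For exact conversion,

$$T\log_2n\le N(n,T,0)\le T\lceil\log_2n\rceil.\tag{16}$$

Let $\Delta(\theta,\hat\theta)=\max_{S\neq\emptyset}d_{\mathrm{TV}}(\theta^S,\hat\theta^S)$. We use the following learning result, together with a lemma proved in Appendix E.

**Fact 2** (Chierichetti et al. [5]). For each fixed $\varepsilon>0$, an adaptive algorithm that asks $O_\varepsilon(n\log n)$ pairwise questions returns, for every $\theta$, positive weights $\hat\theta$ such that $\Delta(\theta,\hat\theta)\le\varepsilon$ with probability at least $2/3$.

**Lemma 5.** Given positive weights $\hat\theta$ with $\Delta(\theta,\hat\theta)\le1/20$ and any nonempty $S$, an exact sample from $\theta^S$ can be generated from binary questions. For $m$ adaptively chosen sets, the total number of questions exceeds $Cm$ with probability at most $e^{-m}$.

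#### Proof of Theorem 4

*(1) Upper bounds.* Bisection gives the upper bound in (16), and the one in (15) for $T\le n$.

For $T>n$, run Fact 2 with $\varepsilon=1/60$ independently $O(\log(1/\delta))$ times. With probability at least $1-\delta/2$, more than half of the runs succeed. In that case, some output is within $1/30$ of more than half of the outputs, and any such output is within $1/20$ of $\theta$. Use it in Lemma 5 with $m=T+\lceil\log(2/\delta)\rceil$, and stop asking after $Cm$ further questions. The resulting converter is $\delta$-accurate.

*(2) The lower bound $\min\{T,n\}\log n$.* Write $N=N(n,T,\delta)$ and $m=\min\{T,n-1\}$. Let $\sigma$ be a uniformly random permutation, and set $\theta_{\sigma(j)}=h^j$. In the first $m$ rounds, the designer presents all alternatives not yet chosen. As $h\to0$, the true answers equal $(\sigma(1),\dots,\sigma(m))$ with probability tending to one. The converted answers must do so with probability at least $3/4-o(1)$.

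This sequence is uniform over $L=n!/(n-m)!\ge\max\{2,n^{m/2}\}$ values. For each value of its random seed, the converter has at most $2^N$ possible outputs. Hence $2^N\ge3L/4\ge\sqrt L$, which gives $N\ge(m/4)\log_2n$.

*(3) The lower bound $T$.* By Step (2), we may assume that $T$ is large. Let the designer repeat the pair $\{1,2\}$. Take $\theta=(1,\dots,1)$ and $\theta'=(e^h,1,\dots,1)$ with $h=C/\sqrt T$. For a suitable $C$, Chebyshev's inequality shows that the two true data laws are at distance at least $3/4$. The converted laws are then at distance at least $1/4$.

By Hoeffding's lemma and data processing, each divergence on the right of (14) is at most $h^2/8$. Pinsker's inequality gives $1/8\le Nh^2/8$, so $N\ge cT$.

*(4) Exact conversion.* Let $\psi(x)=\log(1+x)/x$. For a question $q$ and $i\in G_a$, put $g=\theta(G_a)$ and $s=\theta(S(q))$. For $u>0$, direct calculation gives

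$$\mathrm{KL}\big(p_q(\cdot\mid\theta)\,\|\,p_q(\cdot\mid\theta+ue_i)\big)=\frac us\Big[\psi\Big(\frac us\Big)-\psi\Big(\frac ug\Big)\Big].$$

The divergence is zero for $i\notin S(q)$. Frullani's integral gives $\int_0^\infty[\psi(u/s)-\psi(u/g)]\,du/u=\log(s/g)$. Therefore,

$$\sum_i\theta_i\int_0^\infty\mathrm{KL}\big(p_q(\cdot\mid\theta)\,\|\,p_q(\cdot\mid\theta+ue_i)\big)\frac{du}{u^2}=\sum_ap_q(a\mid\theta)\log\frac1{p_q(a\mid\theta)}.\tag{17}$$

The right-hand side is the entropy of the answer.

Let $\theta$ be uniform, and let the designer always ask $[n]$. For an exact converter, the left-hand side of (14) is $T$ times the divergence of the full question. Set $\theta'=\theta+ue_i$ in (14), and sum and integrate as in (17). We obtain $T\log n\le N(n,T,0)\log2$. $\square$

**Remark 2.** By (16), a converter with no error must pay for the full entropy of each answer. By Theorem 2, an error that tends to zero polynomially in $T$ is enough to remove the dependence on $n$.

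## 6. Illustrative Example

We return to the market of Section 1, with $n\ge3$, $\theta_1=1/2$ and $\theta_i=1/(2(n-1))$ for $i\ge2$. Let $B=\{2,\dots,n\}$. The law of total variance gives

$$J_{[n]}=J_{(\{1\},B)}+\tfrac12J_B.$$

A uniformly random pair from $B$ has mean information $\frac{n-1}{2(n-2)}J_B$. Thus, one question $(\{1\},B)$ and, on average, $(n-2)/(n-1)$ random pairs carry exactly the information of the full question.

The vectors used in the proof of Theorem 3(ii) show that at least $(n-1)/(4(b-1))$ subset questions, or $(n-1)/(b-1)$ partition questions, are needed for the same purpose. Table 1 evaluates these expressions.

**Table 1.** Average number of questions needed to match the Fisher information of one full question, for $n=1001$.

| Format | Options | Questions |
|---|---|---|
| Subset | 5 | at least 62.5 |
| Partition | 5 | at least 250 |
| Binary | 2 | at most 1.999 |

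## 7. Conclusion

This paper compared single-choice question formats under the Luce model. For sufficiently long questionnaires, four binary questions per original question reproduce the data of any adaptive design with small error, uniformly over the preferences. No format with a bounded number of options achieves a smaller constant for all $n$. Selecting alternatives and grouping them are both needed, since either operation alone loses a worst-case factor at least linear in $n$. For fixed accuracy, we also determined the cost at every horizon up to constant factors.

These results count questions and answer options. They do not account for the effort of reading a large group or for the computation in the converter. It remains open whether the constant 4 can be approached with a start-up cost of order $n\log n$.

## Appendix A: Proof of Lemma 1

We may assume that $V(S)>0$. Choose a nonempty $R\subseteq S$ that maximizes $V(R)$, and write $V=V(R)\ge V(S)$. Then $|R|\ge2$. Rescale the weights and translate the vectors so that $\theta(R)=1$ and $x_R=0$.

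For $j\in R$, the law of total variance gives

$$V=(1-\theta_j)V(R\setminus\{j\})+\frac{\theta_j}{1-\theta_j}\|x_j\|^2.$$

Since $V(R\setminus\{j\})\le V$, it follows that

$$\|x_j\|^2\ge(1-\theta_j)V.\tag{A.1}$$

Let $i$ be a heaviest element of $R$, and put $w=\theta_i\ge1/k$. It suffices to find $B\subseteq R\setminus\{i\}$ with $V(\{i\},B)\ge(1+w)V/4$.

If $w\ge1/3$, take $B=R\setminus\{i\}$. Then

$$V(\{i\},B)=\frac w{1-w}\|x_i\|^2\ge wV\ge\frac{1+w}4V.$$

Suppose that $w<1/3$. List the elements $j$ of $R\setminus\{i\}$ in increasing order of $\langle x_j,x_i\rangle$. Every nonempty initial segment $B$ satisfies

$$\langle x_B,x_i\rangle\le\langle x_{R\setminus\{i\}},x_i\rangle=-\frac w{1-w}\|x_i\|^2.$$

Together with (A.1), this gives

$$\|x_i-x_B\|^2\ge(1+w)V+\|x_B\|^2.\tag{A.2}$$

Let $B_0$ be the longest initial segment with $\theta(B_0)\le w$. It is nonempty because $i$ is heaviest. It is not the whole list because $1-w>w$. Let $j$ be the next element, and put $B_1=B_0\cup\{j\}$, so that $w<\theta(B_1)\le2w$. By the triangle inequality,

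$$\theta(B_0)\|x_{B_0}\|+\theta(B_1)\|x_{B_1}\|\ge\theta_j\|x_j\|=\big(|w-\theta(B_0)|+|w-\theta(B_1)|\big)\|x_j\|.$$

Hence some $B\in\{B_0,B_1\}$, with mass $g=\theta(B)\le2w$, satisfies $g\|x_B\|\ge|w-g|\,\|x_j\|$. By (A.1) and $\theta_j\le w$,

$$\|x_B\|^2\ge(1-w)V\frac{(w-g)^2}{g^2}\ge(1+w)V\frac{(w-g)^2}{4wg}.$$

The second inequality uses $g\le2w$ and $2(1-w)\ge1+w$. Substituting into (A.2) yields

$$\|x_i-x_B\|^2\ge(1+w)V\,\frac{(w+g)^2}{4wg}.$$

By (4), $V(\{i\},B)\ge(1+w)V/4$. $\square$

## Appendix B: Proof of Lemma 2

By Hoeffding's inequality and a union bound, all empirical frequencies are within $\alpha$ of their means with probability at least $1-n^2(\delta/n)^4\ge1-\delta/5$. We work on this event. For small $\kappa$, we have $\alpha\le\gamma/2$ and $\gamma<1/8$.

For two adjacent alternatives, the ratio of the smaller weight to the larger is at least $\gamma/2$. For two non-adjacent alternatives, it is at most $2\gamma$, and the heavier one wins the majority of their comparisons.

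Suppose that $i$ and $j$ are adjacent and that the weight of a third alternative $l$ lies between theirs. Then $l$ is adjacent to one of them, since otherwise their ratio would be at most $4\gamma^2<\gamma/2$. The tiers therefore occupy disjoint intervals of weights, which proves (i).

For $i$ in a tier with root $o$, put $f_i=\log(\theta_i/\theta_o)-\log\hat\theta_i$. The function $\log(p/(1-p))$ is $(4/\gamma)$-Lipschitz on $[\gamma/2,1-\gamma/2]$. Summing the errors along the tree path from $o$ to $i$ gives $|f_i|\le4n\alpha/\gamma=\eta/n$. This proves (ii). $\square$

## Appendix C: Proof of Lemma 3

Let $\varphi$ be the density of $U$, and let $Z$ be a standard Gaussian vector. For a vector $w$ and a symmetric matrix $A$, the Cauchy–Schwarz inequality gives

$$\|\langle w,\nabla\varphi\rangle\|_{L^1}=\lambda^{-1/2}\,\mathbb E|\langle w,Z\rangle|\le\lambda^{-1/2}\|w\|,$$

$$\|\operatorname{tr}(A\nabla^2\varphi)\|_{L^1}=\lambda^{-1}\,\mathbb E|Z^\top AZ-\operatorname{tr}A|\le\sqrt2\,\lambda^{-1}\|A\|_{\mathrm F},$$

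$$\|\partial_w^3\varphi\|_{L^1}=\lambda^{-3/2}\|w\|^3\,\mathbb E|Z_1^3-3Z_1|\le\sqrt6\,\lambda^{-3/2}\|w\|^3.$$

By Taylor's formula with integral remainder,

$$\varphi(\cdot-w)=\varphi-\langle w,\nabla\varphi\rangle+\tfrac12\operatorname{tr}(ww^\top\nabla^2\varphi)+r_w,\qquad\|r_w\|_{L^1}\le\lambda^{-3/2}\|w\|^3.$$

The densities of $U+W$ and $U+W'$ are $\mathbb E\varphi(\cdot-W)$ and $\mathbb E\varphi(\cdot-W')$. Subtracting their expansions and applying the bounds above proves the lemma. $\square$

## Appendix D: Proof of Lemma 4

By hypothesis, there is a sequence of converters with $T\to\infty$, $\delta\to0$ and at most $\rho_0T$ questions. Let the designer always ask $[n]$, and fix $\theta$ with $\theta([n])=1$. Since $\mathcal F$ is finite, we may pass to a subsequence along which $\mathbb E_\theta[N_q]/T\to\nu(q)$ for every $q$. Then $\sum_q\nu(q)\le\rho_0$.

Fix $z\in\mathbb R^n$ with $v=z^\top J_{[n]}z>0$, and put $\theta'_i=\theta_ie^{z_i/\sqrt T}$. By Taylor expansion, the right-hand side of (14) converges to $\frac12\sum_q\nu(q)z^\top J_qz$.

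For true answers, the statistic $T^{-1/2}\sum_t(z_{a_t}-\langle\theta,z\rangle)$ converges in law to $\mathcal N(0,v)$ under $\theta$, and to $\mathcal N(v,v)$ under $\theta'$. Since $\delta\to0$, the same limits hold for the converted answers. The divergence between the two limits is $v/2$.

By data processing and the lower semicontinuity of $\mathrm{KL}$ under weak convergence, $\sum_q\nu(q)z^\top J_qz\ge v$. Hence $\sum_q\nu(q)J_q\succeq J_{[n]}$. Taking the trace against the Gram matrix of $x_1,\dots,x_n$ proves the lemma. $\square$

## Appendix E: Proof of Lemma 5

**Fact 3** (Nacu and Peres [19, Theorem 2 and Proposition 21]). Let $g$ be real analytic on a closed interval $I\subset(0,1)$, with values in $(0,1)$. For unknown $p\in I$, an exact $g(p)$-coin can be generated from independent $p$-coins. The number of tosses has an exponential tail, uniformly over $p\in I$.

If $|S|=1$, return its element. Otherwise, list $S$ in decreasing order of $\hat\theta_i$. Let $A$ be the shortest initial segment with $\hat\theta(A)\ge\hat\theta(S)/4$, and put $D=S\setminus A$. If $|A|\ge2$, then $\hat\theta(A)<\hat\theta(S)/2$. In every case, $D$ is nonempty.

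Ask $(A,D)$. If $D$ wins, which has probability at most $4/5$, restart with $D$ in place of $S$. If $A$ wins, it remains to sample from $\theta^A$. This is trivial if $|A|=1$. Otherwise, we use rejection sampling with proposals $i\sim\hat\theta^A$.

Given $i$, we have $\hat\theta(D)>\hat\theta_i\ge\max_{j\in D}\hat\theta_j$. We partition $D$ by filling each group until its estimated weight reaches $\hat\theta_i$, and merging any remainder into the last group. This produces $m_i$ groups $B$ with $\hat\theta_i\le\hat\theta(B)\le3\hat\theta_i$. Since $\Delta(\theta,\hat\theta)\le1/20$, the group $B$ wins the question $(\{i\},B)$ with a probability in $[0.45,0.8]$.

Fact 3 with $g(p)=p/(5(1-p))$ turns this question into a coin with probability $\theta(B)/(5\theta_i)$. Choosing $B$ uniformly and afresh for each such coin gives independent coins with probability

$$z_i=\frac{\theta(D)}{5m_i\theta_i}\in[0.16,0.8].$$

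A second application of Fact 3 gives a coin with probability $1/(10z_i)\ge1/8$. We also toss an independent coin with the known probability $\hat\theta(D)/(3m_i\hat\theta_i)\in[1/3,1]$. We accept $i$ if both show heads. The acceptance probability is

$$\frac{\hat\theta(D)}{6\,\theta(D)}\cdot\frac{\theta_i}{\hat\theta_i}\ge\frac1{24}.$$

It is proportional to $\theta_i/\hat\theta_i$, so the accepted alternative has exactly the law $\theta^A$. By induction on $|S|$, the output has the law $\theta^S$.

It remains to bound the cost. Call a nonnegative variable *light* if, conditionally on the past, its tail is at most $Ce^{-cx}$. If $X_1,X_2,\dots$ are light, the exponential Markov inequality gives

$$\Pr(X_1+\dots+X_m>C'm)\le e^{-m}\quad\text{for all }m,\tag{E.1}$$

with an absolute constant $C'$. For a random number $\tau$ of terms, the probability of exceeding $C'm$ is then at most $\Pr(\tau>m)+e^{-m}$. Thus, a sum of a light number of light variables is light.

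The number of restarts, the number of proposals, and the numbers of tosses in both applications of Fact 3 are light. Hence the cost of one sample is light, and (E.1) gives the stated bound for $m$ samples. $\square$
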